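\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Qn}{\mathbb{Q}_n}
\newcommand{\BB}{\mathbb{B}^o_{P_0}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Sharp limits of the bias-corrected Bernstein--von Mises theorem for the normalized generalized gamma process with estimated parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The normalized generalized gamma process (NGGP) is a standard Bayesian nonparametric prior for discrete data. For fixed parameters $(a,\sigma,\theta)$ and a non-atomic base measure, Zhang and Hu obtained a bias-corrected Bernstein--von Mises theorem at every discrete true distribution. They left open the case of divergent estimators of $a$ and $\theta$. We determine how far their theorem extends, for finitely many square-integrable functions. Let $\sigma\in(0,1)$ be fixed and put $\beta=a\theta^\sigma/\sigma$. A hyperprior on $\beta$ preserves the theorem at every discrete distribution if and only if its tail is at most $\exp\{-x+O(x^{1/(2-\sigma)})\}$. Under maximum likelihood, or under a gamma hyperprior on $\beta$ with rate below one, the theorem holds if and only if the expected number of distinct observations is $o(n^{(1+\sigma)/2})$. In these two cases we find the missing bias and remove it. Whenever the growth condition fails, there is a hyperprior under which no centering gives an almost sure Bernstein--von Mises theorem. Finally, when $\sigma$ and $\beta$ are both estimated by maximum likelihood, the theorem holds for all distributions with masses of exact order $j^{-\alpha}$ if and only if $\alpha\ge2$.
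\end{abstract}

\section{Introduction}\label{sec:intro}

Normalized random measures with independent increments \citep{RLP} are among the main sources of priors in Bayesian nonparametrics. A particularly tractable member of this family is the normalized generalized gamma process $\mathrm{NGGP}(a,\sigma,\theta,H)$ \citep{LMP}. It has a mass parameter $a>0$, an index $\sigma\in(0,1)$, a tilting parameter $\theta\ge0$ and a base measure $H$. In applications the first three are often estimated or given priors of their own; see, for instance, \citet{FT}.

Let $\mathbb X$ be a Polish space and let $H$ be a non-atomic probability measure on it. The model for the sample $\bX=(X_1,\dots,X_n)$ is
\begin{equation}\label{model}
X_1,\dots,X_n\mid P\overset{iid}{\sim}P,\qquad P\sim \mathrm{NGGP}(a,\sigma,\theta,H).
\end{equation}
Throughout, the data are in fact iid from a discrete distribution $P_0$. Write $Y_1,\dots,Y_{K_n}$ for the distinct observations, $n_1,\dots,n_{K_n}$ for their multiplicities, and $k_n$ for the expectation of $K_n$ under $P_0$. Let $\Pn$ be the empirical measure and let $\tilde{\mathbb P}_n=K_n^{-1}\sum_j\delta_{Y_j}$. We call $f$ \emph{admissible} if $P_0f^2+Hf^2<\infty$. By Theorem 13 of \citet{ZH}, on every finite class of admissible functions and $P_0^\infty$-almost surely,
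\begin{equation}\label{bvm}
\sqrt n\,(P-\Qn)\mid\bX\leadsto\BB,\qquad \Qn:=\Pn+\frac{\sigma K_n}{n}(H-\tilde{\mathbb P}_n),
\end{equation}
where $\BB$ is the $P_0$-Brownian bridge. When we say that \eqref{bvm} holds, we mean it in this sense. It justifies the \emph{corrected interval} for $P_0f$, that is, the equal-tailed posterior interval for $Pf-(\Qn-\Pn)f$ at a fixed nominal level. Once the parameters are learned from the data, two questions arise.
\begin{itemize}
\item[(i)] Which hyperpriors preserve \eqref{bvm} at every discrete $P_0$?
\item[(ii)] At which $P_0$ does \eqref{bvm} survive maximum likelihood estimation or an arbitrary hyperprior? Where it does not, can another correction replace it?
\end{itemize}

Several earlier works bear on these questions. Bernstein--von Mises theorems were proved by \citet{Lo} for the Dirichlet process, and by \citet{James} and \citet{FVa} for the Pitman--Yor process. The correction in \eqref{bvm} was introduced in the last of these papers. Both \citet{FVa} and \citet{ZH} allow $\sigma$ to be estimated. For the other parameters, the former note that their theorem is uniform over strength parameters of order $o(\sqrt n)$. The latter state that estimation is harmless when $a\ll\sqrt n$ and $\theta\ll n^\sigma$; they regard divergent estimators as unusual and leave them for future work. Concerning (i), it is known that the mixing distribution can decide whether a mixture of discrete priors is consistent \citep{FD,DLP}; see also \citet{Linero}. The failures found here occur at the scale $n^{-1/2}$, in consistent posteriors. Concerning (ii), estimation of the Pitman--Yor parameters is studied by \citet{FN}, \citet{FVb} and \citet{BFN}, and regimes in which the strength parameter matters by \citet{ABF}. We do not claim that the divergence of such an estimator is a new phenomenon. Our contribution consists of necessary and sufficient conditions for \eqref{bvm}, and of a lower bound that applies to every correction.

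The prior depends on $(a,\theta)$ only through $\beta=a\theta^\sigma/\sigma$. For fixed $\sigma$, we answer (i) by an exact tail condition on the hyperprior of $\beta$ (Theorem \ref{thm:prior}). It covers both the NGGP with fixed parameters and the Pitman--Yor process with positive strength. The latter corresponds to a gamma hyperprior of rate $1$, and every smaller rate violates the condition.

For fixed $\sigma$, the answer to (ii) is the condition $k_n=o(n^{(1+\sigma)/2})$. Maximum likelihood creates a second bias of size $(\sigma K_n/n)^{1/(1-\sigma)}$, which can drive the coverage of the corrected interval to zero (Theorem \ref{thm:bias}). This bias can be removed (Proposition \ref{prop:repair}). However, whenever the condition fails, some hyperprior rules out an almost sure Bernstein--von Mises theorem with any centering (Theorem \ref{thm:none}). Estimating $\sigma$ as well restores \eqref{bvm} for masses asymptotic to $cj^{-\alpha}$. For every $\alpha\in(1,2)$, it fails to do so for some masses within constant factors of $j^{-\alpha}$ (Theorem \ref{thm:joint}).

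Section \ref{sec:NGGP} describes the likelihood and the posterior. Sections \ref{sec:prior} and \ref{sec:truth} treat questions (i) and (ii), and Section \ref{sec:disc} discusses the scope of the results. The proofs are collected in Section \ref{sec:proofs}.

\section{The NGGP with estimated parameters}\label{sec:NGGP}

\subsection{Construction and likelihood}

The NGGP is $P=\tilde\mu/\tilde\mu(\mathbb X)$, where $\tilde\mu$ is the completely random measure with L\'evy intensity
\begin{equation}\label{levy}
\frac{a}{\Gamma(1-\sigma)}s^{-1-\sigma}e^{-\theta s}\,ds\,H(dx).
\end{equation}
Rescaling $\tilde\mu$ shows that the law of $P$ is determined by $\sigma$, $H$ and $\beta=a\theta^\sigma/\sigma\in[0,\infty)$. The value $\beta=0$ gives the normalized stable process. Since $H$ is non-atomic, the likelihood of $(\sigma,\beta)$ is the probability of the observed partition, which equals \citep{Pitman,LMP}
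\begin{equation}\label{eppf}
\frac{\sigma^{K_n-1}\Gamma(K_n)}{\Gamma(n)}\,L_n(\beta)\prod_{j=1}^{K_n}\frac{\Gamma(n_j-\sigma)}{\Gamma(1-\sigma)},\qquad L_n(\beta)=e^{\beta-F_n(\beta)}.
\end{equation}
Here, for $n\ge2$ and with $G$ denoting a $\mathrm{Gamma}(K_n,1)$ variable,
\begin{equation}\label{defF}
e^{-F_n(\beta)}=\E\Big[\big(1-(\beta/G)^{1/\sigma}\big)_+^{\,n-1}\Big].
\end{equation}
The function $F_n$ is nondecreasing and $F_n(0)=0$.

We consider two ways of learning $\beta$. The first plugs in a maximizer $\hat\beta_n$ of $L_n$ over $[0,\infty)$. One exists whenever $K_n<n$, by \eqref{altL} below, and it makes no difference whether we maximize over $a$, over $\theta$ or over both. The second uses a \emph{hyperprior}, meaning a probability measure $\pi$ on $[0,\infty)$ that does not depend on $n$. The posterior of $\beta$ is then proportional to $L_n(\beta)\pi(d\beta)$.

\subsection{Posterior of the NGGP}

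We use the standard version of the posterior. The following form is obtained by multiplying the unnormalized posterior measure by $U_n+\theta$, where $U_n$ is the usual latent variable, and putting $\Lambda=a(U_n+\theta)^\sigma/\sigma$.

\begin{theorem}[\citealp{JLP}]\label{thm:JLP}
Given $\bX$, $\sigma$ and $\beta$, let $\Lambda$ have density proportional to
\begin{equation}\label{lambda}
\lambda^{K_n-1}e^{-\lambda}\big(1-(\beta/\lambda)^{1/\sigma}\big)^{n-1},\qquad\lambda>\beta .
\end{equation}
Given $\Lambda$, let $\mu_\Lambda$ have intensity \eqref{levy} with $(a,\theta)=(\sigma\Lambda,1)$, and let $J_j\sim\mathrm{Gamma}(n_j-\sigma,1)$, all independently. Then the posterior of $P$ is the law of $\xi/\xi(\mathbb X)$, where $\xi=\mu_\Lambda+\sum_jJ_j\delta_{Y_j}$.
\end{theorem}

Thus $\beta$ acts on $P$ only through $\Lambda$. Define the \emph{excess mass} and its conditional mean by
\[
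M_n=\sigma(\Lambda-K_n),\qquad D_n(\beta)=\E[M_n\mid\beta,\bX].
\]
We write $\Pi_n$ for posterior probability. The symbols $o_p$ and $O_p$ refer to $\Pi_n$ along a fixed data sequence. We use freely that $k_n=o(n)$ and $K_n/k_n\to1$ almost surely \citep{Karlin,GHP}. In the lemmas and in Proposition \ref{prop:upper}, $\sigma$ may vary with $n$ in a compact subset of $(0,1)$, and the exceptional null set does not depend on this choice.

\begin{lemma}\label{lem:red}
Fix a finite class of admissible functions. For almost every data sequence, $\Qn f\to P_0f$ on this class, and $M_n=o_p(n)$ implies
\begin{equation}\label{red}
\sqrt n\,(P-\Qn)=W_n+\frac{\sqrt n\,M_n}{n+M_n}(H-\Qn)+o_p(1),
\end{equation}
where $W_n$ is independent of $M_n$ and $W_n\leadsto\BB$.
\end{lemma}

\begin{remark}\label{rem:red}
Suppose that $M_n=o_p(n)$ almost surely, and let $f$ be admissible with $Hf\ne P_0f$; the indicator of an atom of $P_0$ is such a function.
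\begin{itemize}
\item[(a)] If $\sqrt n(Pf-c_n)\mid\bX\leadsto\BB f$ for some numbers $c_n$, then $\sqrt nM_n/(n+M_n)$ is within $o_p(1)$ of a sequence of constants. These constants are zero when $c_n=\Qn f$. To see this, divide the characteristic functions in \eqref{red} by that of $W_nf$, whose limit has no zeros.
\item[(b)] Hence \eqref{bvm} holds if and only if $M_n=o_p(\sqrt n)$ almost surely.
\item[(c)] The endpoints of the corrected interval are $\Pn f$ plus posterior quantiles of $(P-\Qn)f$, and $\sqrt n(\Pn-P_0)f$ is tight. So the coverage tends to zero along any deterministic subsequence on which, almost surely, $M_n/\sqrt n\to\infty$ in posterior probability.
\end{itemize}
\end{remark}

\section{Bernstein--von Mises analysis for hyperpriors}\label{sec:prior}

This section answers question (i). The main tool is a chain of finite-sample inequalities between the excess mass and the likelihood.

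\begin{lemma}\label{lem:chain}
For $n\ge2$ and $\beta>0$ we have $D_n(\beta)=\sigma\beta F_n'(\beta)$, and $D_n(0)=0$. For all $\beta\ge0$,
\begin{equation}\label{var}
\Var(M_n\mid\beta,\bX)\le K_n+D_n(\beta)
\end{equation}
and
\begin{equation}\label{chain}
(n-1)\Big(\frac{\beta}{K_n+D_n(\beta)/\sigma}\Big)^{1/\sigma}\le D_n(\beta)\le F_n(\beta)\le(n-1)\beta^{1/\sigma}\frac{\Gamma(K_n-1/\sigma)}{\Gamma(K_n)},
\end{equation}
the last inequality requiring $K_n>1/\sigma$.
\end{lemma}

Two scales will appear:
\begin{equation}\label{scales}
m_n=n^{\sigma/(1+\sigma)}=o(\sqrt n),\qquad B_n=n\Big(\frac{\sigma K_n}{n}\Big)^{1/(1-\sigma)}=o(K_n).
\end{equation}
The first is already present for fixed parameters, as shown by \citet{CL}. The second is the solution $M$ of $K_n=(M/\sigma)(n/M)^\sigma$, the familiar approximation to the number of clusters of a Pitman--Yor process with large strength $M$.

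\begin{proposition}\label{prop:upper}
Under maximum likelihood or under any hyperprior, along every data sequence with $K_n/n\to0$, there is a constant $C$ such that
\[
\Pi_n\big(\beta+D_n(\beta)\le C(B_n+m_n)\big)\to1 .
\]
Moreover $M_n=D_n(\beta)+O_p(\sqrt{K_n+m_n})$.
\end{proposition}

In particular $M_n=o_p(n)$. So Lemma \ref{lem:red} applies, and the posterior of each admissible $Pf$ is consistent. At the scale $n^{-1/2}$ the following condition is decisive.

\begin{assumption}\label{ass}
There is $C<\infty$ such that $\pi([x,\infty))\le\exp\{-x+Cx^{1/(2-\sigma)}\}$ for all large $x$.
\end{assumption}

\begin{theorem}\label{thm:prior}
Fix $\sigma\in(0,1)$ and a hyperprior $\pi$ for $\beta$.
\begin{itemize}
\item[(i)] If Assumption \ref{ass} holds, then \eqref{bvm} holds at every discrete $P_0$.
\item[(ii)] Otherwise there is a discrete $P_0$ at which \eqref{bvm} fails. Along a deterministic subsequence, the coverage of the corrected interval tends to $0$ for every admissible $f$ with $Hf\ne P_0f$.
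\end{itemize}
\end{theorem}

No regularity of $\pi$ is required. For the examples and for later use, we say that $\pi$ has \emph{rate} $\rho\in[0,\infty)$ if $x^{-1}\log\pi([x,x+1])\to-\rho$ as $x\to\infty$.

\begin{example}
A point mass satisfies Assumption \ref{ass}, which recovers \eqref{bvm} for fixed parameters. The gamma distribution with shape $c$ and rate $\rho$ satisfies it if and only if $\rho\ge1$. For $\rho=1$ the mixture is the Pitman--Yor process with strength $c\sigma$ \citep[Proposition 21]{PY}. Within the gamma family, the theorem of \citet{FVa} is therefore exactly the boundary case.
\end{example}

\begin{example}\label{ex:usual}
If $\theta>0$ is fixed and $a$ has a gamma prior with rate $r$, then $\rho=r\sigma\theta^{-\sigma}$. Thus $\theta=1$ and $a\sim\mathrm{Exp}(1)$ violate Assumption \ref{ass} for every $\sigma$. If $a$ and $\theta$ have independent gamma priors, then $\rho=0$, as one sees by restricting $\theta$ to $[\sqrt x,2\sqrt x]$. The assumption then fails for all values of the hyperparameters.
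\end{example}

\begin{example}
For $0<\gamma<1$, the density proportional to $\exp(-\beta+\beta^\gamma)$ has rate $1$. It preserves \eqref{bvm} at every discrete $P_0$ if and only if $\gamma\le1/(2-\sigma)$.
\end{example}

\section{Bernstein--von Mises thresholds for the true distribution}\label{sec:truth}

We turn to question (ii), beginning with the size of the bias that $\Qn$ misses.

\begin{theorem}\label{thm:bias}
Fix $\sigma\in(0,1)$ and a discrete $P_0$. Let $\beta$ have a hyperprior of rate $\rho\in[0,1)$, or let $\beta=\hat\beta_n$ and put $\rho=0$. Then, almost surely,
\begin{equation}\label{bias}
M_n=n\Big(\frac{(1-\rho)\sigma K_n}{n}\Big)^{1/(1-\sigma)}+o_p(B_n+\sqrt n).
\end{equation}
Consequently \eqref{bvm} holds if and only if
\begin{equation}\label{threshold}
k_n=o\big(n^{(1+\sigma)/2}\big).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:cov}
In Theorem \ref{thm:bias}, suppose that $k_n/n^{(1+\sigma)/2}\to c\in[0,\infty]$. Let $f$ be admissible, with $Hf\ne P_0f$ and $s^2=\Var_{P_0}f>0$. Then the coverage of the corrected interval of nominal level $2\Phi(z)-1$ tends to
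\[
\Phi(\delta+z)-\Phi(\delta-z),\qquad\delta=\big((1-\rho)\sigma c\big)^{1/(1-\sigma)}\,\frac{|Hf-P_0f|}{s},
\]
where $\Phi$ is the standard normal distribution function. The limit is $0$ if $c=\infty$.
\end{corollary}

For maximum likelihood and for gamma hyperpriors, one more term in the centering is enough.

\begin{proposition}\label{prop:repair}
Fix $\sigma\in(0,1)$. Under maximum likelihood put $\hat M_n=\sigma\hat\beta_n$. Under a gamma hyperprior on $\beta$, let $\hat M_n$ be the posterior median of $M_n$. Then, at every discrete $P_0$, \eqref{bvm} holds with $\Qn$ replaced by
\begin{equation}\label{newcentre}
\frac{n\Qn+\hat M_nH}{n+\hat M_n}.
\end{equation}
\end{proposition}

One might hope that the posterior mean, which is the other centering in \citet{ZH}, works under every hyperprior. The next theorem shows that no centering works under every hyperprior beyond \eqref{threshold}.

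\begin{theorem}\label{thm:none}
Fix $\sigma\in(0,1)$ and a discrete $P_0$.
\begin{itemize}
\item[(i)] If \eqref{threshold} holds, then \eqref{bvm} holds under every hyperprior.
\item[(ii)] If \eqref{threshold} fails, there is a hyperprior with the following property. For every admissible $f$ with $Hf\neq P_0f$ and almost every data sequence, no numbers $c_n$ satisfy $\sqrt n(Pf-c_n)\mid\bX\leadsto\BB f$.
\end{itemize}
\end{theorem}

The hyperprior in (ii) has widely spaced atoms, in the spirit of the countable mixtures of \citet{FD}. At infinitely many random sample sizes, the posterior splits into two separated parts of asymptotically equal weight.

\subsection{Estimation of all the parameters}

Condition \eqref{threshold} can fail when $\sigma$ is too small for the data, so it is natural to learn $\sigma$ too. We consider two procedures.
\begin{itemize}
\item[(ML)] Plug in a maximizer $(\hat\sigma_n,\hat\beta_n)$ of \eqref{eppf} over $(0,1)\times[0,\infty)$.
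\item[(FB)] Give $\sigma$ and $\beta$ independent priors, the first with full support in $(0,1)$ and the second with rate $\rho\in[0,1)$.
\end{itemize}
As in \citet{ZH}, the $\sigma$ in $\Qn$ is now $\hat\sigma_n$ under (ML) and the posterior random variable under (FB). For $\alpha>1$, let $\mathcal P_\alpha$ be the set of discrete distributions whose ordered masses satisfy $0<\inf_jj^\alpha p_j\le\sup_jj^\alpha p_j<\infty$.

\begin{theorem}\label{thm:joint}
Parts (i) and (ii) hold under either procedure.
\begin{itemize}
\item[(i)] Let $P_0\in\mathcal P_\alpha$. If $\alpha\ge2$, or if $j^\alpha p_j$ converges, then \eqref{bvm} holds.
\item[(ii)] For every $\alpha\in(1,2)$ there is $P_0\in\mathcal P_\alpha$ at which \eqref{bvm} fails. Along a deterministic subsequence, the coverage of the corrected interval tends to $0$ for every admissible $f$ with $Hf\ne P_0f$.
\item[(iii)] For all $\alpha>1$ and $P_0\in\mathcal P_\alpha$, the maximizer in (ML) exists for all large $n$ almost surely, and under (ML) \eqref{bvm} holds with the centering \eqref{newcentre}, where $\hat M_n=\hat\sigma_n\hat\beta_n$.
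\end{itemize}
\end{theorem}

For bounded $f$ and $\alpha>2$, the correction $(\Qn-\Pn)f$ is itself $o(n^{-1/2})$. So with all parameters estimated, the only whole class $\mathcal P_\alpha$ that it adds to the range of validity is $\mathcal P_2$.

\subsection{Numerical illustration}

We take $\sigma=1/2$, $H=N(0,1)$ and $f=1_{[2,\infty)}$, as in the simulations of \citet{ZH}. Let $P_0(\{j\})=j^{-\alpha}/\zeta(\alpha)$ for $j\ge1$. Then $k_n\sim\Gamma(1-1/\alpha)(n/\zeta(\alpha))^{1/\alpha}$ \citep{Karlin}, and the critical exponent is $\alpha=4/3$. Table \ref{tab} evaluates the limits given by Theorem \ref{thm:prior} and Corollary \ref{cor:cov}; it is not a simulation.

\begin{table}[h]
\centering
\begin{tabular}{l|ccc}
\hline
Choice of $(a,\theta)$ & $\alpha>4/3$ & $\alpha=4/3$ & $1<\alpha<4/3$\\
\hline
fixed & $0.950$ & $0.950$ & $0.950$\\
$\theta=1$, $a\sim\mathrm{Exp}(1)$ & $0.950$ & $0.946$ & $0$\\
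independent gamma priors & $0.950$ & $0.883$ & $0$\\
maximum likelihood & $0.950$ & $0.883$ & $0$\\
\hline
\end{tabular}
\caption{\label{tab}Limiting coverage of the corrected $95\%$ interval.}
\end{table}

\section{Discussion}\label{sec:disc}

The parameters $a$ and $\theta$ do not appear in the limit \eqref{bvm}, but the likelihood can push them to infinity at a polynomial rate. This already happens for an exact power law with a fixed index $\sigma<1/\alpha$. The factor $e^{\beta}$ in \eqref{eppf} is responsible. To protect \eqref{bvm} at every discrete distribution, a hyperprior has to cancel this factor up to $\exp\{O(\beta^{1/(2-\sigma)})\}$. In practice, for fixed $\sigma$, one can give $\beta$ a gamma prior with rate at least $1$, or use the centering \eqref{newcentre}.

Our results concern a non-atomic $H$, a discrete $P_0$ and finite classes of functions. The negative results pass automatically to larger classes, while the positive ones would need a tightness argument. Theorem \ref{thm:none}(ii) excludes almost sure convergence, which is the mode asserted in \eqref{bvm}; it does not exclude convergence in probability. For unknown $\sigma$ we have treated only the classes $\mathcal P_\alpha$, and an analogue of Theorem \ref{thm:prior} for joint priors on $(\sigma,\beta)$ remains open.

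\section{Supplementary Materials}\label{sec:proofs}

We write $K$ for $K_n$ when the sample size is clear. Constants may depend on the hyperprior, on the data sequence and on the compact set that contains $\sigma$. They do not depend on $n$ or $\beta$.

\subsection*{Proof of Lemma \ref{lem:red}}

As in \citet{FVa} and \citet{ZH}, the Gaussian term comes from the gamma weights. Almost surely, for all $f,f'$ in the class,
\[
\frac Kn\to0,\quad\Pn f\to P_0f,\quad\Pn(ff')\to P_0(ff'),\quad\max_{i\le n}|f(X_i)|=o(\sqrt n).
\]
Also $n^{-1}\sum_jf(Y_j)^2\to0$ almost surely, since for every finite set $S$ of atoms it is at most $n^{-1}\sum_{x\in S}f(x)^2+\Pn(f^21_{S^c})$. Fix such a data sequence. Then $\Qn f\to P_0f$.

The conditional mean of $\xi$ given $\Lambda$ is
\[
\bar\xi=\sigma\Lambda H+\sum_j(n_j-\sigma)\delta_{Y_j}=n\Qn+M_nH .
\]
Put $R=\bar\xi/(n+M_n)=\Qn+\frac{M_n}{n+M_n}(H-\Qn)$. Since $\bar\xi(f-Rf)=0$,
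\[
Pf-Rf=\frac{(\xi-\bar\xi)(f-Rf)}{\xi(\mathbb X)} .
\]
Suppose $M_n=o_p(n)$. Then $Rf=P_0f+o_p(1)$ and $\Lambda=o_p(n)$. For admissible $g$, the conditional variance of $\mu_\Lambda g$ is $\sigma(1-\sigma)\Lambda Hg^2=o_p(n)$. It follows that $(\xi-\bar\xi)(\mathbb X)=O_p(\sqrt n)$ and $\xi(\mathbb X)=n+o_p(n)$. Therefore $\sqrt n(Pf-Rf)=W_nf+o_p(1)$, where
\[
W_nf=n^{-1/2}\sum_j(J_j-n_j+\sigma)\,g(Y_j),\qquad g=f-P_0f .
\]
This variable is independent of $\Lambda$. Its variance is $v_n=n^{-1}\sum_j(n_j-\sigma)g(Y_j)^2\to P_0g^2$. Its cumulant of order $r\ge3$ is bounded in absolute value by $(r-1)!\,v_n(\max_i|g(X_i)|/\sqrt n)^{r-2}\to0$. The same holds for linear combinations of the functions, so $W_n\leadsto\BB$. \qed

\subsection*{Proof of Lemma \ref{lem:chain}}

If $\beta=0$, then $\Lambda\sim\mathrm{Gamma}(K,1)$ and all claims are clear. Let $\beta>0$ and put $\eps=(\beta/\Lambda)^{1/\sigma}$. A change of variable in \eqref{defF} gives
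\[
e^{-F_n(\beta)}=\frac{\beta^K}{\Gamma(K)}\int_1^\infty x^{K-1}e^{-\beta x}(1-x^{-1/\sigma})^{n-1}dx .
\]
Differentiating this formula gives $\beta F_n'(\beta)=\E[\Lambda\mid\beta,\bX]-K$. Differentiating \eqref{defF} directly gives a second expression, so that
\[
D_n(\beta)=\sigma\beta F_n'(\beta)=(n-1)\,\E\Big[\frac{\eps}{1-\eps}\,\Big|\,\beta,\bX\Big].
\]
The first inequality in \eqref{chain} follows from $\eps/(1-\eps)\ge\eps$ and Jensen's inequality for $\lambda\mapsto\lambda^{-1/\sigma}$.

Let $q$ be the normalized density \eqref{lambda} and let $\bar\lambda$ be its mean. The function $\lambda(\lambda-\bar\lambda)q(\lambda)$ vanishes at $\beta$ and at infinity. Integrating its derivative gives, conditionally on $\beta$ and $\bX$,
\[
\Var\Lambda=\bar\lambda+\frac{n-1}{\sigma}\operatorname{Cov}\Big(\Lambda,\frac{\eps}{1-\eps}\Big)\le\bar\lambda ,
\]
because $\eps$ decreases in $\Lambda$. Since $\sigma^2\bar\lambda=\sigma^2K+\sigma D_n(\beta)$, this proves \eqref{var}.

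For the other two inequalities take $a=\sigma$, so that $\beta=\theta^\sigma$. The law of $\tilde\mu$ then has density $e^{\beta-\theta T}$ with respect to its law at $\theta=0$, where $T=\tilde\mu(\mathbb X)$ \citep{Pitman}. By \eqref{eppf}, $L_n(\beta)$ is the ratio of the probabilities of the observed partition under these two laws. Hence $e^{-F_n(\theta^\sigma)}$ is the Laplace transform, at $\theta$, of the conditional law of $T$ given the partition in the stable model. So $\varphi(\theta)=F_n(\theta^\sigma)$ is concave with $\varphi(0)=0$, and
\[
D_n(\beta)=\theta\varphi'(\theta)\le\varphi(\theta)\le\theta\varphi'(0+).
\]
By \eqref{defF} and dominated convergence, $\varphi'(0+)=(n-1)\E G^{-1/\sigma}=(n-1)\Gamma(K-1/\sigma)/\Gamma(K)$ when $K>1/\sigma$. \qed

\subsection*{Proof of Proposition \ref{prop:upper}}

Write \eqref{defF} as an integral over $\lambda>\beta$ and substitute $\lambda=\beta+y$. This gives
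\begin{equation}\label{altL}
\sigma^{K-1}L_n(\beta)=\E\Big[\Big(\frac{\sigma(1-\eps)}{1-\eps^\sigma}\Big)^{K-1}(1-\eps)^{n-K}\Big]\le\E(1-\eps)^{n-K},
\end{equation}
where now $\eps=(\beta/(\beta+G))^{1/\sigma}$. The inequality uses $1-\eps^\sigma\ge\sigma(1-\eps)$. If $K<n$, then $L_n(\beta)\to0$ as $\beta\to\infty$, uniformly for $\sigma$ in a compact set. Since $L_n(0)=1$, a maximizer $\hat\beta_n$ exists.

We first bound the values of $\beta$ whose likelihood is not too small.

\begin{lemma}\label{lem:growth}
Suppose $K_n/n\to0$. For every fixed $b$ we have $F_n(b)=O(m_n)$. For every $A>0$ there is $C$ such that, for all large $n$ and all $\beta\ge0$:
\begin{itemize}
\item[(i)] if $L_n(\beta)\ge e^{-Am_n}$, then $\beta+F_n(\beta)\le C(B_n+m_n)$;
\item[(ii)] if in addition $F_n(\beta)\le A\beta^{1/(2-\sigma)}+Am_n$, then $F_n(\beta)\le C(\sqrt{B_n}+m_n)$.
\end{itemize}
\end{lemma}

\begin{proof}
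The event $\{G\ge m_n\}$ has probability at least $e^{-m_n}$. Restricting \eqref{defF} to it gives, for large $n$,
\[
F_n(b)\le m_n+2n(b/m_n)^{1/\sigma}=(1+2b^{1/\sigma})m_n .
\]

For the rest we use $\mathbb P(G>t)\le2^Ke^{-t/2}\le e^{-t/4}$, valid for $t\ge4K$. Assume $L_n(\beta)\ge e^{-Am_n}$ and write $F=F_n(\beta)$, so that $F\le\beta+Am_n$. If $\beta\ge4K$, splitting \eqref{altL} at $G=\beta$ gives
\[
\sigma^Ke^{-Am_n}\le e^{-\beta/4}+\exp\{-2^{-1/\sigma}(n-K)\}.
\]
Since $K+m_n=o(n)$, the last term is eventually less than half of the left side. So in all cases $\beta=O(K+m_n)$, and then $F=O(K+m_n)$.

Now split \eqref{defF} at $t=4(K+F+1)=O(K+m_n)$:
\[
e^{-F}\le e^{-t/4}+\exp\{-(n-1)(\beta/t)^{1/\sigma}\}.
\]
As $e^{-t/4}\le e^{-F}/2$, we obtain $(n-1)(\beta/t)^{1/\sigma}\le F+1$. Put $x=F+m_n$. Using $\sigma Kn^{-\sigma}=B_n^{1-\sigma}$ and $1\le m_n\le n^\sigma$, we get
\begin{equation}\label{betabound}
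\beta\le C_1(1+B_n)^{1-\sigma}x^\sigma .
\end{equation}
Either $x\le2(A+1)m_n$ or $x\le2\beta$. In the second case \eqref{betabound} gives $x=O(1+B_n)$. Hence $x=O(B_n+m_n)$, and \eqref{betabound} gives the same bound for $\beta$. This proves (i).

In (ii), either $x\le2(A+1)m_n$ or $x^{2-\sigma}\le(2A)^{2-\sigma}\beta$. In the second case \eqref{betabound} gives $x^{2(1-\sigma)}=O((1+B_n)^{1-\sigma})$, that is, $x=O(\sqrt{1+B_n})$.
\end{proof}

We return to the proposition. For a hyperprior, choose $b$ with $\pi([0,b])>0$. For some $A_0$ and all large $n$,
\begin{equation}\label{norm}
\int L_n\,d\pi\ge\pi([0,b])\,e^{-F_n(b)}\ge e^{-A_0m_n}.
\end{equation}
Hence $\Pi_n(L_n(\beta)<e^{-Am_n})\le e^{-(A-A_0)m_n}\to0$ for $A>A_0$. Under maximum likelihood, $L_n(\hat\beta_n)\ge1$. In both cases the first claim follows from Lemma \ref{lem:growth}(i) and $D_n\le F_n$. The second follows from \eqref{var}, Chebyshev's inequality given $\beta$, and $B_n=o(K)$. \qed

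\subsection*{Proof of Theorem \ref{thm:prior}}

Put $\kappa=1/(2-\sigma)<1$.

\textbf{(i)} Summing over unit intervals, Assumption \ref{ass} gives $\int e^{\beta-A\beta^\kappa}\pi(d\beta)<\infty$ for all large $A$. Take such an $A>A_0$. By \eqref{norm},
\[
\Pi_n\big(F_n(\beta)>A\beta^\kappa+Am_n\big)\le e^{-(A-A_0)m_n}\int e^{\beta-A\beta^\kappa}\pi(d\beta)\to0 .
\]
Both hypotheses of Lemma \ref{lem:growth}(ii) thus hold with posterior probability tending to one. So $D_n(\beta)\le F_n(\beta)=O_p(\sqrt{B_n}+m_n)=o_p(\sqrt n)$. Proposition \ref{prop:upper} gives $M_n=o_p(\sqrt n)$, and Remark \ref{rem:red}(b) gives \eqref{bvm}.

\textbf{(ii) Step 1: large increments.} Let $\Psi(y)=\log\int_{[0,y]}e^\beta\pi(d\beta)$. We claim that
\begin{equation}\label{incr}
\limsup_{y\to\infty}y^{-\kappa}\{\Psi(2y)-\Psi(y)\}=\infty .
\end{equation}
Otherwise, dyadic summation gives $\Psi(y)\le Cy^\kappa$ for large $y$. Then, for large $x$,
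\[
\pi([x,\infty))\le\sum_{l\ge0}e^{-x-l+C(x+l+1)^\kappa}\le e^{-x+Cx^\kappa}\sum_{l\ge0}e^{-l+C(l+1)^\kappa},
\]
and Assumption \ref{ass} would hold.

\textbf{Step 2: the sample sizes.} Fix an integer $i\ge1$. For large $y$ let $n=\lceil(y/i)^{2\kappa}\rceil$, so that $y\sim i\,n^{1-\sigma/2}$. If $K_n\ge2^{-i-1}n$, the last inequality in \eqref{chain} gives
\[
F_n(2y)\le C_i\,n^{1-1/\sigma}y^{1/\sigma}\le C_i'\,y^\kappa ,
\]
with constants that depend only on $i$ and $\sigma$. For all such data,
\[
\Pi_n(\beta\le y)\le\exp\{\Psi(y)-\Psi(2y)+C_i'y^\kappa\}.
\]
By \eqref{incr}, there are arbitrarily large $y$ for which this bound is at most $1/i$. Choose one of them, $y_i$, and call the corresponding sample size $\nu_i$. We take $y_i$ so large that $\nu_i>\nu_{i-1}$, that $y_i\ge(i/2)\nu_i^{1-\sigma/2}$, and that a $\mathrm{Bin}(\nu_i,2^{-i})$ variable is below $2^{-i-1}\nu_i$ with probability at most $2^{-i}$.

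\textbf{Step 3: the true distribution.} Take disjoint sets $S_i\subset\mathbb X$ with $2^i\nu_i^2$ points, and let $P_0$ spread mass $2^{-i}$ uniformly over $S_i$. The probability of a tie in $S_i$ among the first $\nu_i$ observations is at most $2^{-i}$. By the Borel--Cantelli lemma, almost surely $K_{\nu_i}\ge2^{-i-1}\nu_i$ for all large $i$. Hence $\Pi_{\nu_i}(\beta>y_i)\to1$.

Let $n=\nu_i$ and $\beta>y_i$. By the first inequality in \eqref{chain}, either $D_n(\beta)\ge\sigma n$ or
\[
D_n(\beta)\ge(n-1)\Big(\frac{y_i}{2n}\Big)^{1/\sigma}\ge\Big(\frac i4\Big)^{1/\sigma}\frac{n-1}{\sqrt n}.
\]
By Proposition \ref{prop:upper}, $M_n/\sqrt n\to\infty$ in posterior probability along $(\nu_i)$. Remark \ref{rem:red} completes the proof. \qed

\subsection*{Proofs of Theorem \ref{thm:bias} and Corollary \ref{cor:cov}}

We prove \eqref{bias} along every data sequence with $K/n\to0$. For later use we let $\sigma$ vary in a compact set. By passing to subsequences, we may assume that $\sigma$ converges and that either $B_n=o(\sqrt n)$ or $B_n\ge c\sqrt n$ for some $c>0$. In the first case \eqref{bias} follows from Proposition \ref{prop:upper}.

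In the second case $K\to\infty$ and $m_n=o(B_n)$. Put $x=\sigma\beta/B_n$. The definition of $B_n$ gives the identity
\begin{equation}\label{ident}
n(\beta/K)^{1/\sigma}=B_n\,x^{1/\sigma}.
\end{equation}
By Proposition \ref{prop:upper}, there is $A>1$ with $\Pi_n(x\le A)\to1$. Uniformly for $x\le A$, the right end of \eqref{chain} is $(1+o(1))B_nx^{1/\sigma}=o(K)$. Thus $D_n(\beta)=o(K)$, and the left end of \eqref{chain} has the same asymptotic value. Uniformly for $x\le A$, therefore,
\begin{equation}\label{local}
D_n(\beta)=B_n\{x^{1/\sigma}+o(1)\},\qquad\log L_n(\beta)=B_n\{x/\sigma-x^{1/\sigma}+o(1)\}.
\end{equation}
The function $\phi(x)=(1-\rho)x/\sigma-x^{1/\sigma}$ is strictly concave, with maximizer $x_\rho=(1-\rho)^{\sigma/(1-\sigma)}\in(0,1]$. Under maximum likelihood, \eqref{local} gives $x\to1$.

Under a hyperprior of rate $\rho$, we have $\log\pi([\beta,\beta+1])\le-\rho\beta+o(B_n)$ uniformly for $x\le A$, with equality at $x=x_\rho$. So the integral of $L_n\,d\pi$ over $[\beta,\beta+1]$ is at most $\exp\{B_n(\phi(x)+o(1))\}$, again with equality at $x_\rho$. The range $x\le A$ is covered by $O(B_n)$ such intervals. It follows that $x=x_\rho+o_p(1)$.

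In both cases $D_n(\beta)=\{(1-\rho)^{1/(1-\sigma)}+o_p(1)\}B_n$, and Proposition \ref{prop:upper} gives \eqref{bias}. Finally,
\begin{equation}\label{ratio}
\frac{B_n}{\sqrt n}=\Big(\frac{\sigma K_n}{n^{(1+\sigma)/2}}\Big)^{1/(1-\sigma)}.
\end{equation}
Since $K_n/k_n\to1$ almost surely, Remark \ref{rem:red}(b) shows that \eqref{bvm} is equivalent to \eqref{threshold}.

For the corollary, the case $c=\infty$ is Remark \ref{rem:red}(c). If $c<\infty$, then \eqref{red}, \eqref{bias} and \eqref{ratio} show that the posterior of $\sqrt n(P-\Qn)f/s$ tends to $N(\delta',1)$, where $|\delta'|=\delta$. The endpoints of the interval are therefore $\Pn f+s(\delta'\pm z+o(1))/\sqrt n$. The central limit theorem for $\Pn f$ gives the result. \qed

\subsection*{Proof of Proposition \ref{prop:repair}}

By Lemma \ref{lem:red}, it suffices to show that $M_n=\hat M_n+o_p(\sqrt n)$.

Under maximum likelihood, either $\hat\beta_n=0$ or $F_n'(\hat\beta_n)=1$. In both cases Lemma \ref{lem:chain} gives $D_n(\hat\beta_n)=\sigma\hat\beta_n$, and Proposition \ref{prop:upper} applies. This argument also allows $\sigma$ to vary in a compact set.

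Now let $\pi$ be gamma with shape $c$ and rate $\rho$. It is enough to show that $M_n$ is within $o_p(\sqrt n)$ of some constants. If $\rho\ge1$, or along a subsequence with $B_n=o(\sqrt n)$, we already know that $M_n=o_p(\sqrt n)$. So assume that $\rho<1$ and $\liminf B_n/\sqrt n>0$.

Put $V=\beta/\Lambda$. By \eqref{eppf} and \eqref{lambda}, $\Lambda=G'/(1-(1-\rho)V)$, where $G'\sim\mathrm{Gamma}(K+c,1)$ is independent of $V$, and $V$ has density proportional to
\[
v^{c-1}(1-v^{1/\sigma})^{n-1}(1-(1-\rho)v)^{-K-c},\qquad0<v<1 .
\]
The preceding proof shows that $V/v_n\to1$ in posterior probability, where $v_n=x_\rho B_n/(\sigma K)\to0$. On $[v_n/2,2v_n]$, the second derivative of the log-density is at most
\[
-c_1B_n/v_n^2+O(K+v_n^{-2})\le-c_2B_n/v_n^2
\]
for large $n$, with $c_1,c_2>0$. Here we used \eqref{ident}, $B_n\to\infty$ and $B_n/v_n^2\asymp K^2/B_n\gg K$. Conditionally on this interval, $V$ therefore has variance $O(v_n^2/B_n)$. So $\Lambda$ is within $O_p(\sqrt K+Kv_n/\sqrt{B_n})=O_p(\sqrt K)$ of a constant. \qed

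\subsection*{Proof of Theorem \ref{thm:none}}

Part (i) follows from Proposition \ref{prop:upper}, \eqref{ratio} and Remark \ref{rem:red}(b). We prove (ii).

\textbf{Step 1: the hyperprior.} If \eqref{threshold} fails, there are $c>0$ and deterministic $\nu_i\to\infty$ such that almost surely $B_{\nu_i}\ge c\sqrt{\nu_i}$ for all large $i$. Fix a data sequence with this property and with $K_n/n\to0$. Then $K_n\to\infty$. By \eqref{chain} and \eqref{ident}, $F_n(\beta)\le2B_n(\sigma\beta/B_n)^{1/\sigma}$ for all large $n$ and all $\beta$. So there is $\eta>0$, depending only on $\sigma$, such that for all large $n$
\begin{equation}\label{half}
\beta\le\eta B_n\quad\Longrightarrow\quad D_n(\beta)\le F_n(\beta)\le\beta/2 .
\end{equation}
Put $\beta_i=\eta c\sqrt{\nu_i}$, and thin the sequence so that it is increasing and $\beta_{i-1}+i=o(\beta_i)$. Let $\pi=\sum_{i\ge1}2^{-i}\delta_{\beta_i}$. This hyperprior does not depend on the data.

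\textbf{Step 2: a crossing time.} Let $q_{i,n}=\Pi_n(\beta\ge\beta_i)$. If $i$ and $n$ are large and $\beta_i\le\eta B_n$, then \eqref{half} and $L_n(\beta)\le e^\beta$ give
\begin{equation}\label{odds}
\frac{q_{i,n}}{1-q_{i,n}}\ge2^{-i}e^{\beta_i/2-\beta_{i-1}}>1 .
\end{equation}
This applies to $n=\nu_i$. On the other hand, $q_{i,n}\to0$ as $i\to\infty$ for each fixed $n$. Hence $N=N_i=\min\{n:q_{i,n+1}>1/2\}$ tends to infinity, and for large $i$
\[
N<\nu_i,\qquad q_{i,N}\le1/2<q_{i,N+1}.
\]
By \eqref{odds}, $\eta B_N<\beta_i$. Since $q_{i,N+1}>1/2$ and $\sum_{l\ge i}2^{-l}\le1/2$, some $l\ge i$ satisfies $L_{N+1}(\beta_l)\ge L_{N+1}(\beta_1)\ge e^{-F_{N+1}(\beta_1)}$. Lemma \ref{lem:growth} then gives
\[
\beta_i\le\beta_l=O(B_{N+1}+m_{N+1}).
\]
Now $m_{N+1}=o(\sqrt{\nu_i})=o(\beta_i)$ and $B_{N+1}\sim B_N$. We conclude that
\begin{equation}\label{cross}
B_N\asymp\beta_i\ge\eta c\sqrt N .
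\end{equation}

\textbf{Step 3: both parts have weight one half.} By \eqref{cross}, $B_N+m_N=o(K_N)$. By Proposition \ref{prop:upper}, $\beta/K_N\to0$ and $\Lambda/K_N\to1$ in probability under both $\Pi_N$ and $\Pi_{N+1}$. The ratio of the two joint densities of $(\beta,\Lambda)$ is a constant multiple of
\[
\big(1-(\beta/\lambda)^{1/\sigma}\big)(\lambda/K_N)^{K_{N+1}-K_N}.
\]
This is $1+o(1)$ uniformly on a set whose probability tends to one under both laws. So the total variation distance between the two laws tends to zero, and $q_{i,N}\to1/2$.

\textbf{Step 4: the parts are separated.} If $\beta\le\beta_{i-1}$, then \eqref{half} and \eqref{cross} give $D_N(\beta)=o(\beta_i)$. With posterior probability tending to one, $D_N(\beta)\le\sigma K_N$. On this event, if $\beta\ge\beta_i$, then \eqref{chain}, \eqref{ident} and \eqref{cross} give
\[
D_N(\beta)\ge(N-1)\big(\beta_i/(2K_N)\big)^{1/\sigma}\ge c'\beta_i
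\]
for some $c'>0$. Recall that $M_N=D_N(\beta)+o_p(\sqrt N)$, that $M_N=o_p(N)$ and that $\beta_i/\sqrt N\ge\eta c$. Thus $\sqrt NM_N/(N+M_N)$ is at most $c'\beta_i/(4\sqrt N)$ with probability tending to $1/2$, and at least $c'\beta_i/(2\sqrt N)$ with probability tending to $1/2$. It cannot be within $o_p(1)$ of constants, and Remark \ref{rem:red}(a) completes the proof. \qed

\subsection*{Proof of Theorem \ref{thm:joint}}

Let $P_0\in\mathcal P_\alpha$, and let $Z_j$ be the number of observations equal to its $j$th largest atom.

\textbf{Step 1: a strong law.} Let $\psi\not\equiv0$ be nondecreasing on the nonnegative integers, with $0\le\psi(r)\le C\log(1+r)$. Put $V_n(\psi)=\sum_j\psi(Z_j)$. Then
\begin{equation}\label{slln}
\E V_n(\psi)\asymp n^{1/\alpha},\qquad V_n(\psi)/\E V_n(\psi)\to1\quad\text{almost surely.}
\end{equation}
The upper bound on the mean follows from $\E\psi(Z_j)\le C\log(1+np_j)$. For the lower bound, take an integer $r$ with $\psi(r)>0$ and use $\mathbb P(Z_j\ge r)\ge1/2$ when $np_j\ge r$. Nondecreasing functions of multinomial counts are negatively associated, so their sums satisfy the Chernoff bounds for independent variables \citep{DR}. The summands are $O(\log n)$, so a fixed relative deviation has probability at most $2\exp(-cn^{1/\alpha}/\log n)$. This proves \eqref{slln}.

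Put $z_{n,l}=\#\{j:Z_j>l\}/(K-1)$ and $h_n=\sum_{l\ge1}z_{n,l}/l$. By \eqref{slln}, almost surely $K\asymp n^{1/\alpha}$, $z_{n,1}\asymp1$ and $h_n\asymp1$.

\textbf{Step 2: the likelihood of $\sigma$.} Up to a factor free of the parameters, \eqref{eppf} equals $e^{(K-1)\ell_n(\sigma)}L_n(\beta)$, where
\[
\ell_n(\sigma)=\log\sigma+\sum_{l\ge1}z_{n,l}\log(1-\sigma/l).
\]
Let $\delta=\sqrt{K/n}$. For $\eps\le\delta$, the inequality $1-e^{-t}\ge t/(1+t)$ gives $\sigma/(1-\eps^\sigma)\le\sigma+1/\log(1/\delta)$. For $\eps>\delta$, the integrand in \eqref{altL} is at most $(1-\delta)^{n-K}$. Hence, for all $\sigma\in(0,1)$ and $\beta\ge0$,
\[
\sigma^{K-1}L_n(\beta)\le(\sigma+\eta_n)^{K-1},\qquad\eta_n=\frac1{\log(1/\delta)}+(1-\delta)^{\frac{n-K}{K-1}}\to0 .
\]
So the likelihood is at most $e^{(K-1)\ell_n^+(\sigma)}$, where $\ell_n^+(\sigma)=\ell_n(\sigma)+\log(1+\eta_n/\sigma)$. Its maximum over $\beta$ is at least $e^{(K-1)\ell_n(\sigma)}$. By \eqref{norm}, its integral with respect to $\pi$ is at least $e^{(K-1)\ell_n(\sigma)-O(m_n)}$, uniformly on compact sets.

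On $J=[1/(4\alpha),1/(2\alpha)]$ we have $m_n=o(K)$, and $\ell_n\ge-\log(4\alpha)-h_n\ge-C_0$ for a constant $C_0$. Also
\[
\ell_n^+(\sigma)\le\log(\sigma+\eta_n)+z_{n,1}\log(1-\sigma).
\]
So there is a compact interval $I$, with $J\subset I\subset(0,1)$, such that $\ell_n^+\le-C_0-1$ outside $I$ for all large $n$. Under (ML), it follows from this and \eqref{altL} that a maximizer exists and that $\hat\sigma_n\in I$. Under (FB), it follows that $\Pi_n(\sigma\in I)\to1$.

Lemma \ref{lem:red}, Proposition \ref{prop:upper} and \eqref{bias} hold for every sequence of indices in $I$, and hence uniformly on $I$. They can therefore be applied at $\hat\sigma_n$, or conditionally on $\sigma$. The maximum likelihood part of the proof of Proposition \ref{prop:repair} now gives (iii). If $\alpha\ge2$, then $B_n=o(K)=o(\sqrt n)$ uniformly on $I$, which gives (i) in this case.

\textbf{Step 3: localization for $\alpha<2$.} Let $\sigma_n^*\in I$ maximize $\ell_n$. Since $\ell_n''\le-1$,
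\[
\ell_n^+(\sigma)\le\ell_n(\sigma_n^*)-\tfrac12(\sigma-\sigma_n^*)^2+o(1)\qquad\text{uniformly on }I .
\]
Under (ML) this gives $\hat\sigma_n=\sigma_n^*+o(1)$. Under (FB) it gives $\sigma=\sigma_n^*+o_p(1)$, once we know that the normalizing constant is at least $\exp\{(K-1)(\ell_n(\sigma_n^*)-o(1))\}$. This lower bound follows from three facts. First, $m_n\le\sqrt n=o(K)$. Second, $|\ell_n'(\sigma)|\le1/\sigma+h_n/(1-\sigma)$. Third, intervals of a fixed length centered in $I$ have prior mass bounded away from zero.

\textbf{Step 4: the rest of (i).} Let $\alpha<2$ and $j^\alpha p_j\to c$, and put $s=1/\alpha$. We show that $\sigma_n^*\to s$ almost surely; convergence in probability is due to \citet{FN} and \citet{FVa}. By the Poisson approximation and dominated convergence,
\[
n^{-s}\,\E V_n(\psi)\to\int_0^\infty\E\psi\big(\mathrm{Poisson}(cx^{-\alpha})\big)dx .
\]
For $\psi(r)=1_{\{r>l\}}$ the integral equals $c^s\Gamma(l+1-s)/l!$. Put $z_l=\Gamma(l+1-s)/(\Gamma(1-s)\,l!)$, so that $z_0=1$, $z_l\to0$ and $z_l/(l-s)=(z_{l-1}-z_l)/s$. Applying \eqref{slln} to $\psi(r)=\sum_{1\le l<r}1/(l-s)$ and to $\psi(r)=1_{\{r>0\}}$, we get
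\[
\ell_n'(s)\to\frac1s-\sum_{l\ge1}\frac{z_l}{l-s}=0\qquad\text{almost surely.}
\]
Since $\ell_n''\le-1$, this gives $\sigma_n^*\to s$. Uniformly on $I$,
\begin{equation}\label{expo}
B_n\asymp n^{(s-\sigma)/(1-\sigma)}.
\end{equation}
So $B_n=o(\sqrt n)$ uniformly in a neighborhood of $s$, and \eqref{bvm} follows.

\textbf{Step 5: proof of (ii).} Let $Q$ be an integer with $r=\lfloor Q^{\alpha-1}\rfloor\ge2$. Define
\[
p_j=c_QQ^{-\alpha i}\qquad\text{for }Q^{i-1}\le j<Q^i,\quad i\ge1,
\]
where $c_Q$ is the normalizing constant. Then $c_QQ^{-\alpha}\le j^\alpha p_j\le c_Q$, so $P_0\in\mathcal P_\alpha$. Take $n=\nu_i=\lceil Q^{\alpha i+\alpha-1}/c_Q\rceil$. Then
\[
k_n\le Q^i+n\sum_{l\ge1}c_QQ^{(1-\alpha)(i+l)}\le(3+o(1))Q^i .
\]
Each of the $Q^i-1$ largest atoms has $np_j\ge r$, and hence $\mathbb P(Z_j\ge r)\ge1/2$. Since $\sum_{1\le l<r}1/l\ge\log r$, \eqref{slln} gives $\liminf_ih_{\nu_i}\ge(\log r)/6$ almost surely. The equation $\ell_n'(\sigma_n^*)=0$ implies $\sigma_n^*\le1/h_n$. Choose $Q$ so large that
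\[
\limsup_i\sigma^*_{\nu_i}\le\frac6{\log r}<\frac2\alpha-1 .
\]
The relation \eqref{expo}, with $s=1/\alpha$, uses only $K\asymp n^s$. Its exponent exceeds $1/2$ exactly when $\sigma<2/\alpha-1$. By Step 3 and \eqref{bias}, almost surely $M_n/\sqrt n\to\infty$ in posterior probability along $(\nu_i)$, under either procedure. By \eqref{red}, $\sqrt n(P-\Qn)f$ then tends to $+\infty$ or to $-\infty$ according to the sign of $Hf-P_0f$. So \eqref{bvm} fails, and the coverage tends to zero as in Remark \ref{rem:red}(c). \qed

\end{document}
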